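\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assmp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ou}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\T}{^{\top}}

\begin{document}

\title{Mean-variance portfolio selection with independent returns under no-shorting constraint: A necessary and sufficient condition for well-posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies mean-variance portfolio selection without short sales when the return process is an arbitrary square-integrable semimartingale with independent increments and wealth processes are required to lie in $\mathcal H^2$. We assume no boundedness, nondegeneracy, finite jump activity or absence of arbitrage. We compute the minimal variance in every such market, and give a deterministic condition that is necessary and sufficient for it to be positive and attained. Under this condition we construct an efficient feedback portfolio. In contrast with the unconstrained problem, one component of the coupled Riccati equation may vanish alone, and a finite maximal Sharpe ratio need not be attained, even in an arbitrage-free market with one stock. For jump diffusions we derive two explicit integral tests, one for a finite Sharpe ratio and one for its attainment. An exactly solvable model shows that both are the best possible in terms of the two one-sided instantaneous Sharpe ratios.
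\end{abstract}

\section{Introduction.}
The mean-variance (MV) problem of Markowitz \cite{Ma} was solved dynamically by Li and Ng \cite{LN} in discrete time and by Zhou and Li \cite{ZL} in continuous time. For continuous prices, Li, Zhou and Lim \cite{LZL} and Hu and Zhou \cite{HZ} showed that a ban on short sales leads to two separate Riccati equations. One applies above a certain wealth level $d^*$ and the other below it.

Jumps can carry wealth across $d^*$, and then the equations are coupled. Shi and Xu \cite[Theorems 3.3 and 4.3]{SX} solved the coupled system, and found the efficient portfolio and frontier, for jump diffusions with bounded deterministic coefficients, finite jump intensity and uniformly positive definite covariance. Under hypotheses of the same type, Hu, Shi and Xu \cite{HSX} allowed random coefficients and Shi and Xu \cite{SX2} allowed regime switching. The multi-period case with positive definite covariances is in \cite{CGLL,CLL}. The most general existence theorem we know is that of Czichowsky and Schweizer \cite[Theorem 2.16]{CS}, who had already derived the coupled equations for semimartingales. It assumes that the price is an $\mathcal E$-local martingale for a regular square-integrable $\mathcal E$.

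All these hypotheses are only sufficient, and they restrict the \emph{unconstrained} market. For example, they exclude two share classes of one fund with different fees. Without constraints the picture is much sharper. \v Cern\'y and Czichowsky \cite{CC} identify the $\mathcal E$-martingale hypothesis with the law of one price. For independent returns, \v Cern\'y, Ruf and Schweizer \cite[Theorem 2.20]{CRS} prove, assuming only instantaneous absence of arbitrage, that the maximal Sharpe ratio is finite exactly when one integral converges, and that it is then always attained.

This paper gives the exact condition under constraints, for square-integrable independent returns and $\mathcal H^2$ wealth processes. Theorem \ref{main} computes the minimal variance with no further assumption and characterizes when it is positive and attained. It contains the main theorem of \cite{SX}, and it covers discrete, continuous and mixed time. Theorem \ref{sharp} turns it into explicit tests for jump diffusions. Let $a_t$ and $b_t$ be the squares of the largest and of the most negative instantaneous Sharpe ratio of a permitted position, with $0<\int_0^Ta_t\dd t<\infty$. Consider
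\[
\int_0^Ta_t\exp\Big(j\int_t^Tb_s\dd s\Big)\dd t<\infty .
\]
The maximal Sharpe ratio is finite in every market with these rates if and only if this holds for $j=1$. It is finite and attained in every such market if and only if this holds for $j=2$.

The new feature is that an investor who has jumped above $d^*$ wants to get rid of the surplus, and under constraints this is a different task from earning money. When the surplus can be disposed of with arbitrarily small error, one Riccati component vanishes. The other then follows the equation of the \emph{monotone} MV problem. Attainment depends on whether the disposal can be made exact. Section \ref{sec:reverse} gives two arbitrage-free markets with the same minimal variance, which differ only by reversing the drift in time on one interval. One has an efficient portfolio and the other has none.

Several ingredients are borrowed. The piecewise quadratic value function, its maximality and the scaling reduction of the MV problem are in \cite{CS}. Truncation of the control set is used in \cite{HSX}, and a scalar lower barrier in \cite{SX}. The monotone rate and its compounding are in \cite{CRS}, and the value of setting a surplus aside was pointed out in \cite{CLWZ}. We do not treat random coefficients, so we improve on \cite{CS,HSX} only within the class of independent returns.

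Section \ref{sec:pf} sets up the model. Section \ref{sec:value} describes the value function of an auxiliary linear-quadratic (LQ) problem, and Section \ref{sec:sol} proves the main theorem. The analysis of the Riccati equation is deferred to Section \ref{sec:proof}. Section \ref{sec:ex} contains the integral tests and examples.

\section{Problem formulation.}\label{sec:pf}
We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$ satisfying the usual conditions. The interest rate is zero, and $R$ is the $\R^m$-valued cumulative return of the risky assets, with $R_0=0$. Positions must lie in a closed cone $\Gamma\subseteq\R^m$. The no-shorting constraint is $\Gamma=\R^m_+$.

\begin{assmp}\label{ass}
\textup{(a)} $R$ is a square-integrable semimartingale with independent increments relative to $(\mathcal F_t)$. That is (see \cite[II.2.9, II.4.15]{JS}), there are a deterministic, finite, right-continuous, nondecreasing $A$ with $A_0=0$ and deterministic Borel $\mu,c,F$ such that $M=R-\int\mu\dd A$ is a martingale, its continuous part has covariation $\int c\dd A$, the jumps of $R$ have compensator $F_t(\mathrm de)\dd A_t$, and
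\[
\int_0^T(|\mu_t|+\operatorname{tr}\Sigma_t)\dd A_t<\infty,\qquad \Sigma_t:=c_t+\int ee\T F_t(\mathrm de).
\]
\textup{(b)} For every $t$ the set $\{(v\T\mu_t,\Sigma_t^{1/2}v):v\in\Gamma\}$ is closed.
\end{assmp}

This assumption is in force throughout. Part (b) is the closed-projection condition of \cite{CS}. It holds automatically for $\R^m_+$ and for any finite union of polyhedral cones. We do not need $\Gamma$ to be convex. Jump diffusions have $A_t=t$, and multi-period models have $A_t=\lfloor t\rfloor$.

The set $\ou$ of admissible portfolios consists of the predictable $\Gamma$-valued $\pi$ with
\[
\|\pi\|^2:=\E\Big[\int_0^T\pi\T\Sigma\pi\dd A+\Big(\int_0^T|\pi\T\mu|\dd A\Big)^2\Big]<\infty .
\]
This says that the wealth $X^\pi=x+\int\pi\T\dd R$ is an $\mathcal H^2$ semimartingale, so that $\sup_t|X^\pi_t|\in L^2$. Under the hypotheses of \cite{SX}, $\ou$ is exactly the class used there. Given $z>x$, the MV problem is
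\begin{equation}\label{MV}
\text{minimize }\operatorname{Var}(X_T^\pi)\quad\text{over }\pi\in\ou\text{ with }\E[X_T^\pi]=z .
\end{equation}
We call it \emph{well posed} if its infimum is positive and attained. When the infimum is zero, a minimizer would be a riskless profit, and we do not ask whether one exists.

We regard $\mathrm dA$ as a measure on $(0,T]$, and ``a.e.'' refers to it. We set $0\cdot\infty=0$ and $\sup\emptyset=0$. A Borel subset of $[0,T]\times\R^m$ with closed sections has a Borel projection and a Borel selector \cite[Theorem 18.18]{Ke}. This makes all the infima below Borel in $t$, and it provides all our selections.

For a Borel $k:[0,T]\to[0,\infty]$ with $k\Delta A\le1$ and an interval $I$, put
\[
\Pi_k(I)=\exp\Big(-\int_Ik\dd A^c\Big)\prod_{t\in I}(1-k_t\Delta A_t),
\]
where $A^c$ is the continuous part of $A$. Then $\Pi_k(I)>0$ if and only if $\int_Ik\dd A<\infty$ and $k\Delta A<1$ on $I$. The function $L_t=\Pi_k((t,T])$ is right-continuous and nondecreasing, and
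\begin{equation}\label{prod}
\mathrm dL\ge kL\dd A,\quad\text{with equality on $(t,T]$ whenever }L_t>0 .
\end{equation}

\section{Value function of the LQ problem.}\label{sec:value}
The auxiliary problem is
\begin{equation}\label{LQ}
\varphi(t,y)=\inf_{\pi\in\ou}\E\Big[\Big(y+\int_{(t,T]}\pi\T\dd R\Big)^2\Big].
\end{equation}
For $Q=(Q_+,Q_-)\in\R^2$ write $f_Q(y)=Q_+(y^+)^2+Q_-(y^-)^2$. Since $\ou$ is a cone,
\[
\varphi(t,y)=f_{P_t}(y),\qquad\text{where } P_{\pm,t}:=\varphi(t,\pm1)\in[0,1].
\]
We abbreviate $p:=P_{-,0}$.

\subsection{The Riccati equation and the disposal times.}
Define
\begin{gather*}
q^\pm_t(v)=v\T\Sigma_tv\pm2v\T\mu_t,\qquad J^\pm_t(v)=\int[(1\pm v\T e)^-]^2F_t(\mathrm de)\in[0,v\T\Sigma_tv],\\
H_\pm(t,v,Q)=Q_\pm q_t^\pm(v)+(Q_\mp-Q_\pm)J_t^\pm(v),\qquad H^*_\pm(t,Q)=\inf_{v\in\Gamma}H_\pm(t,v,Q)\le0 .
\end{gather*}
These are the Hamiltonians of \cite{SX}, rearranged. The term $J^\pm$ accounts for the jumps that change the sign of the state. We use four rates with values in $[0,\infty]$:
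\begin{align*}
a_t&=\sup_{v\in\Gamma}\{-q^-_t(v)\},& g_t&=\sup_{v\in\Gamma}\{J_t^-(v)-q_t^-(v)\}\ \ge a_t,\\
b_t&=\sup_{v\in\Gamma}\{-q^+_t(v)\},& h_t&=\sup_{v\in\Gamma,\ J^+_t(v)=0}\{-q_t^+(v)\}\ \le b_t .
\end{align*}
We also write $k_-=a$ and $k_+=b$. Thus $a$ measures the ability to gain, and $g$ the ability to gain when overshooting is free. Likewise $b$ measures the ability to lose, and $h$ the ability to lose without ever losing too much. At an atom of $A$,
\begin{equation}\label{atom}
Q_\pm+H_\pm(t,v,Q)\Delta A_t=\E f_Q(\pm1+v\T\Delta R_t),
\end{equation}
so each of the four rates is at most $1/\Delta A_t$.

Since $\E X_T^\pi=x+\E\int\pi\T\mu\dd A$, problem \eqref{MV} is feasible if and only if
\begin{equation}\label{feas}
\int_0^Ta\dd A>0 .
\end{equation}

Let
\[
D=\{t\in[0,T]:\Pi_b((t,T])=0\},\qquad D^c=[0,T]\setminus D,\qquad t_*=\sup D .
\]
The set $D$ is empty, $[0,t_*)$ or $[0,t_*]$, and $T\notin D$. We call $u\in(0,T]$ a \emph{disposal time} if $\Pi_h((s,u])=0$ for every $s<u$. Let $u_*$ be the supremum of the disposal times. If $u_*>0$, it is itself a disposal time. Since $h\le b$, we have $[0,u_*)\subseteq D$ and $u_*\le t_*$. Finally put
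\[
D_1=D\cap[u_*,T].
\]
As the proofs will show, a surplus held at time $t$ can be removed approximately when $t\in D$, and exactly when $t<u_*$.

\begin{thm}\label{riccati}
\textup{(i)} $P_\pm$ are right-continuous and nondecreasing, and
\[
\mathrm dK_\pm:=\mathrm dP_\pm+H^*_\pm(t,P_t)\dd A_t
\]
are finite nonnegative measures on $(0,T]$. If $\Pi_a((0,T])=0$, then $p=0$.

\textup{(ii)} Suppose $\Pi_a((0,T])>0$. On $D^c$, the function $P$ is the unique solution of
\begin{equation}\label{ode}
P_{\pm,t}=1+\int_{(t,T]}H_\pm^*(s,P_s)\dd A_s,\qquad P_{\pm,t}>0,
\end{equation}
and $P_{\pm,t}\ge\Pi_{a\vee b}((t,T])$. For $t\in D$,
\begin{equation}\label{onD}
P_{+,t}=0,\qquad P_{-,t}=\theta\,\Pi_g(D\cap(t,T]),\qquad\text{where }\theta:=1+\int_{D^c}H_-^*(s,P_s)\dd A_s .
\end{equation}

\textup{(iii)} If $p>0$, then $K_-=0$ and $K_+$ is concentrated on $\{t_*\}\setminus D$.
\end{thm}

The proof is in Section \ref{sec:proof}. It relies only on the next three lemmas.

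\subsection{Three lemmas.}

\begin{lemma}\label{ham}
Fix $t$ and $Q\in(0,\infty)^2$, and let $\underline Q=Q_+\wedge Q_-$ and $\overline Q=Q_+\vee Q_-$.
\begin{enumerate}
\item[\textup{(i)}] $k_\pm Q_\pm^2/\overline Q\le-H^*_\pm(t,Q)\le k_\pm Q_\pm^2/\underline Q$.
\item[\textup{(ii)}] If $k_{\pm,t}<\infty$, then $H_\pm(t,\cdot,Q)$ has a minimizer in $\Gamma$. Every minimizer satisfies $v\T\Sigma v\le4k_\pm(Q_\pm/\underline Q)^2$ and $|v\T\mu|\le2k_\pm Q_\pm/\underline Q$.
\item[\textup{(iii)}] If $r\ge0$ and $v$ minimizes $q^\pm+rJ^\pm$ over a set containing the segment $[0,v]$, then $v\T\Sigma v\le\mp v\T\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $0\le J^\pm\le v\T\Sigma v$,
\[
\underline Q\,v\T\Sigma v\pm2Q_\pm v\T\mu\le H_\pm\le\overline Q\,v\T\Sigma v\pm2Q_\pm v\T\mu .
\]
Rescaling $v$ gives (i). The bound $-q^\pm(\lambda v)\le k_\pm$ for all $\lambda\ge0$ gives $\mp v\T\mu\le(k_\pm v\T\Sigma v)^{1/2}$ when $k_\pm<\infty$. On $\{H_\pm\le0\}$ we therefore have
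\[
0\le\underline Q\,v\T\Sigma v\le\mp2Q_\pm v\T\mu\le2Q_\pm(k_\pm v\T\Sigma v)^{1/2},
\]
which yields the bounds in (ii). Moreover $|J^\pm(v)^{1/2}-J^\pm(w)^{1/2}|\le|\Sigma^{1/2}(v-w)|$, so $H_\pm$ is a continuous function of $(v\T\mu,\Sigma^{1/2}v)$. The minimum is thus attained, by Assumption \ref{ass}(b).

In (iii), $J^\pm(\lambda v)$ is nondecreasing in $\lambda\ge0$. Hence $q^\pm(\lambda v)\ge q^\pm(v)$ for $\lambda\in[0,1]$. Now differentiate at $\lambda=1$.
\end{proof}

\begin{lemma}\label{ito}
Let $Q:[0,T]\to\R^2$ be right-continuous and of finite variation. Let $\pi\in\ou$, $\eta\in L^2(\mathcal F_s)$ and $Y_t=\eta+\int_{(s,t]}\pi\T\dd R$. Put $w_t=\pi_t/|Y_{t-}|$ on $\{Y_{t-}\neq0\}$. Then $f_Q(Y)-C$ is a martingale on $[s,T]$, where $C_s=0$ and
\[
\mathrm dC_t=\sum_\pm(Y_{t-}^\pm)^2\big[\mathrm dQ_{\pm,t}+H_\pm(t,w_t,Q_t)\dd A_t\big]+\ind_{\{Y_{t-}=0\}}\int f_{Q_t}(\pi_t\T e)F_t(\mathrm de)\dd A_t .
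\]
\end{lemma}

\begin{proof}
The functions $\psi(y)=(y^\pm)^2$ have Lipschitz derivatives. By the Meyer-It\^o formula \cite[Theorem IV.71]{Pr}, $\psi(Y)$ has drift rate
\[
\psi'(Y_-)\pi\T\mu+\tfrac12\psi''(Y_-)\pi\T c\pi+\int\big[\psi(Y_-+\pi\T e)-\psi(Y_-)-\psi'(Y_-)\pi\T e\big]F(\mathrm de).
\]
By the occupation formula we may take $\psi''(0)=0$. Apply the product rule $\mathrm d(Q_\pm\psi(Y))=\psi(Y_-)\dd Q_\pm+Q_\pm\dd\psi(Y)$ and add the two signs. This shows that $f_Q(Y)-C$ is a local martingale. Its supremum is at most a constant times $\sup Y^2+\int(|Y_-||\pi\T\mu|+\pi\T\Sigma\pi)\dd A$, which is integrable.
\end{proof}

Write $\rho_t(v)=|v\T\mu_t|+v\T\Sigma_tv$. The point of the next estimate is that it does not depend on the size of $v_+$ on the set $I$.

\begin{lemma}\label{fb}
Let $v_\pm:(s,T]\to\Gamma$ be Borel with $\rho(v_\pm)$ integrable, and let $\eta\in L^2(\mathcal F_s)$. Then
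\begin{equation}\label{sde}
\mathrm dY_t=\pi_t\T\dd R_t,\qquad\pi_t=v_{+,t}Y_{t-}^++v_{-,t}Y_{t-}^-,\qquad Y_s=\eta,
\end{equation}
has a unique solution, and $\pi\in\ou$ (with $\pi=0$ up to time $s$). Suppose that $v_+\T\Sigma v_+\le-v_+\T\mu$ a.e.\ on a Borel set $I$, and that $r:=\rho(v_-)+\ind_{I^c}\rho(v_+)$ has $\int r\dd A\le\kappa$. Then $\|\pi\|\le C_\kappa\|\eta\|_{L^2}$, where $C_\kappa$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
The equation has Lipschitz coefficients and is driven by the semimartingales $\int v_\pm\T\dd R$, so it has a unique solution \cite[Theorem V.7]{Pr}. As $I=\emptyset$ is allowed, it remains to prove the estimate. Stop $Y$ when $|Y|$ first exceeds $n$. The stopped portfolio is in $\ou$, and it suffices to bound it uniformly in $n$.

Let $\Lambda=\{(\omega,t):t\in I,\ Y_{t-}>0\}$. The drift rate $2Y_-\pi\T\mu+\pi\T\Sigma\pi$ of $Y^2$ is at most $-\pi\T\Sigma\pi$ on $\Lambda$. Off $\Lambda$ we have $\pi\T\Sigma\pi+|Y_-||\pi\T\mu|\le rY_-^2$. Therefore
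\[
\E Y_t^2+\E\int_{(s,t]}\ind_\Lambda\pi\T\Sigma\pi\dd A\le\E\eta^2+2\int_{(s,t]}r_u\E Y_{u-}^2\dd A_u .
\]
Gronwall's inequality gives $\E Y_t^2\le e^{2\kappa}\E\eta^2$. This bounds $\E\int\pi\T\Sigma\pi\dd A$ and, by Minkowski's inequality, the $L^2$ norm of $\int\ind_{\Lambda^c}|\pi\T\mu|\dd A$. Finally $\pi\T\mu\le0$ on $\Lambda$, so
\[
\int\ind_\Lambda|\pi\T\mu|\dd A=\eta-Y_T+\int\pi\T\dd M+\int\ind_{\Lambda^c}\pi\T\mu\dd A .
\]
Every term on the right has been bounded in $L^2$.
\end{proof}

\section{Solutions to \eqref{LQ} and \eqref{MV}.}\label{sec:sol}
The criterion consists of $p>0$ and the following two conditions. By Theorem \ref{riccati}, all three can be checked from the characteristics of $R$ and the cone $\Gamma$.
\begin{description}
\item[(C1)] There is a Borel $\hat v_-:[0,T]\to\Gamma$ such that $\hat v_{-,t}$ minimizes $H_-(t,\cdot,P_t)$ for a.e.\ $t$, and $\int_0^T\hat v_-\T\Sigma\hat v_-\dd A<\infty$.
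\item[(C2)] $g=a$ a.e.\ on $D_1$.
\end{description}
Condition (C2) says that overshooting brings no advantage at those times when the surplus can be removed approximately but not exactly.

\subsection{Solution to \eqref{LQ}.}\label{sec:LQ}
Suppose that $p>0$ and that (C1) and (C2) hold. Then $a$ is integrable, by Theorem \ref{riccati}(i). We first specify the feedback coefficients.

Take $\hat v_-$ from (C1), and on $D_1$ replace it by a minimizer of $q^-$. Such a minimizer exists a.e.\ and has $v\T\Sigma v\le4a$, by Lemma \ref{ham}(ii) with $Q=(1,1)$. It satisfies $J^-(v)+a\le g=a$. So it also minimizes $H_-=P_-(q^--J^-)$, and
\begin{equation}\label{noover}
J^-(\hat v_-)=0\quad\text{a.e.\ on }D_1 .
\end{equation}
From $0\ge H_-(t,\hat v_-,P)\ge-2P_-\hat v_-\T\mu$ we get $0\le2\hat v_-\T\mu\le a+\hat v_-\T\Sigma\hat v_-$. Hence $\rho(\hat v_-)$ is integrable.

On $D^c$ we have $b<\infty$ a.e., and we let $\hat v_+$ minimize $H_+(t,\cdot,P_t)$. By Lemma \ref{ham}(ii), $\rho(\hat v_+)$ is integrable on $(t,T]$ for every $t\in D^c$. On $D$ we set $\hat v_+=0$, with the following changes if $u_*>0$.

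\smallskip
\emph{Case I: $h_{u_*}\Delta A_{u_*}=1$.} Let $\hat v_{+,u_*}$ minimize $q^+_{u_*}$. By \eqref{atom}, $\hat v_{+,u_*}\T\Delta R_{u_*}=-1$ a.s., and this vector also minimizes $H_+(u_*,\cdot,P_{u_*})$.

\smallskip
\emph{Case II: $h_{u_*}\Delta A_{u_*}<1$.} Then $\int_{(s,u_*)}h\dd A=\infty$ for every $s<u_*$. Otherwise this integral would be less than $1$ for some $s$, giving $\Pi_h((s,u_*])>0$. Choose $0=s_0<s_1<\cdots\uparrow u_*$ with $\int_{(s_j,s_{j+1}]}h\dd A>1$. On $(s_j,s_{j+1}]$ let $\hat v_+$ minimize $q^+$ over $\{v\in\Gamma:J^+(v)=0,\ |v|\le N_j\}$. By monotone convergence we can take $N_j$ so large that
\begin{equation}\label{burn}
\int_{(s_j,s_{j+1}]}-q^+(\hat v_+)\dd A\ge1 .
\end{equation}

In every case $J^+(\hat v_+)=0$ on $D$, where $H_+=P_-J^+$. So $\hat v_\pm$ minimize $H_\pm(t,\cdot,P_t)$ a.e.\ on all of $(0,T]$. Also $\hat v_+\T\Sigma\hat v_+\le-\hat v_+\T\mu$ on $D$, by Lemma \ref{ham}(iii).

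\begin{prop}\label{LQsol}
Let $p>0$. The infimum $\varphi(0,-1)$ is attained in $\ou$ if and only if \textup{(C1)} and \textup{(C2)} hold. In that case \eqref{sde}, with $v_\pm=\hat v_\pm$ and $Y_0=-1$, has a solution whose portfolio is admissible and optimal.
\end{prop}

\begin{proof}
For the state $Y$ under consideration write $n^\pm_t=\E[(Y_t^\pm)^2]$. When $\sup|Y|\in L^2$, these functions are right-continuous with left limits $\E[(Y_{t-}^\pm)^2]$.

\medskip\noindent\textbf{Necessity.}
Let $\pi$ be optimal and $Y=-1+\int\pi\T\dd R$. Apply Lemma \ref{ito} with $Q=P$. The process $C$ is nondecreasing by Theorem \ref{riccati}(i), and $\E C_T=\E Y_T^2-p=0$. So $U=f_P(Y)$ is a nonnegative martingale with mean $p$, and
\begin{equation}\label{argmin}
w_t\text{ minimizes }H_-(t,\cdot,P_t)\quad \mathrm d\mathbb P\otimes\mathrm dA\text{-a.e.\ on }\{Y_{t-}<0\}.
\end{equation}

\emph{Step 1: (C1).} For $t\in D$ we have $P_{-,t}n^-_t=p$, hence $n_t^-\ge p$. So there is $t_1\in D^c$ with $n^-_{t-}\ge p/2$ on $(0,t_1]$. Indeed, take $t_1=t_*$ if $t_*\notin D$, and use right-continuity at $t_*$ otherwise. Now
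\[
\E[(Y_{t-}^-)^2w_t\T\Sigma_tw_t]\le\E[\pi_t\T\Sigma_t\pi_t].
\]
By \eqref{argmin}, for a.e.\ $t\le t_1$ some minimizer $v$ of $H_-(t,\cdot,P_t)$ therefore has $v\T\Sigma_tv\le\frac2p\E[\pi_t\T\Sigma_t\pi_t]$. For a.e.\ $t>t_1$, Lemma \ref{ham}(ii) gives a minimizer with $v\T\Sigma_tv\le4a_t/(P_{+,t_1}\wedge P_{-,t_1})^2$. Both bounds are integrable, and a Borel selection proves (C1).

\emph{Step 2: $Y\le0$ on $D_1$.} Fix $t\in D_1$ and let $B=\{Y_t>0\}$. On $B$ we have $U_t=0$, hence $U=0$ on $[t,T]$. Since $P_-\ge p>0$ and $P_{\pm,T}=1$, it follows that on $B$ we have $Y\ge0$ on $[t,T]$ and $Y_T=0$. Compensating the jumps,
\[
0=\E\sum_{s>t}\ind_B\ind_{\{Y_{s-}>0\}}(Y_s^-)^2=\E\int_{(t,T]}\ind_B(Y_{s-}^+)^2J_s^+(w_s)\dd A_s .
\]
Thus $q^+(w)\ge-h$ a.e.\ on $B\cap\{Y_->0\}$ after time $t$. So $\xi_s=\E[\ind_BY_s^2]$ satisfies
\[
\mathrm d\xi_s\ge-h_s\xi_{s-}\dd A_s\quad\text{on }(t,T],\qquad\xi_T=0 .
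\]
Suppose that $\xi_t>0$, and let $u>t$ be the first zero of $\xi$ after $t$. Since $u>u_*$, there is $s\in[t,u)$ with $\Pi_h((s,u])>0$. On $[s,u]$ the function $L=\Pi_h((s,\cdot\,])$ satisfies $\mathrm d(\xi/L)=(\mathrm d\xi+h\xi_-\dd A)/L\ge0$. This gives $\xi_u\ge L_u\xi_s>0$, a contradiction. Hence $Y_t\le0$ a.s. By right-continuity, a.s.\ $Y\le0$ on the whole interval $D_1$.

\emph{Step 3: (C2).} By Step 2,
\[
0=\E\sum_{0<t\in D_1}\ind_{\{Y_{t-}<0\}}(Y_t^+)^2=\E\int_{D_1}(Y_{t-}^-)^2J_t^-(w_t)\dd A_t .
\]
Recall that $n^-_{t-}>0$ on $D\setminus\{0\}$. Together with \eqref{argmin}, this shows that for a.e.\ $t\in D_1$ some minimizer $v$ of $q_t^--J_t^-$ has $J_t^-(v)=0$. Then $g_t=-q^-_t(v)\le a_t$.

\medskip\noindent\textbf{Sufficiency.}
The function $\rho(\hat v_+)$ can fail to be integrable only immediately to the left of $u_*$ and immediately to the right of $t_*$. We pass these two points in turn.

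\emph{Step 4: construction on $[0,t_*]$.} Outside Case II, Lemma \ref{fb} applies directly. In Case II, apply it on each $[0,s_j]$ with $I=D$. The solutions are consistent and the bound on $\|\pi\|$ does not depend on $j$. So $\pi\ind_{(0,u_*)}\in\ou$ by monotone convergence, and $Y_{u_*-}$ exists and is in $L^2$. Define $Y_{u_*}$ by the jump in \eqref{sde}, and use Lemma \ref{fb} again on $(u_*,t_*]$.

\emph{Step 5: the surplus is removed.} Lemma \ref{ito} with $Q\equiv(1,0)$ gives
\begin{equation}\label{nplus}
\mathrm dn_t^+=\big[q_t^+(\hat v_+)\,n^+_{t-}+J_t^-(\hat v_-)\,n^-_{t-}\big]\dd A_t\quad\text{on }D .
\end{equation}
The first term is nonpositive and the second is integrable. In Case II it follows that $\int_{(0,u_*)}-q^+(\hat v_+)n^+_-\dd A<\infty$, and \eqref{burn} forces $n^+_{u_*-}=0$. In Case I we have $1+q^+_{u_*}(\hat v_+)\Delta A_{u_*}=0$. If $u_*=0$, then $n^+_{u_*}=0$. In all cases \eqref{noover} and \eqref{nplus} give $n^+=0$ on $D_1$. We deduce that
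\begin{equation}\label{noK}
\int n^+_{t-}\dd K_{+,t}=0 .
\end{equation}
By Theorem \ref{riccati}(iii), only the case $0<t_*\notin D$ needs attention, and then $K_+$ charges only $t_*$. If $u_*<t_*$, or if $u_*=t_*$ in Case II, then $n^+_{t_*-}=0$. If $u_*=t_*$ in Case I, then $K_+(\{t_*\})=P_{+,t_*}+H^*_+(t_*,P_{t_*})\Delta A_{t_*}=0$ by \eqref{atom}.

\emph{Step 6: construction on $(t_*,T]$.} If $t_*\notin D$, Lemma \ref{fb} applies directly. So let $t_*\in D$. Then $t_*\in D_1$ and $Y_{t_*}\le0$. Since $P_{+,t}\to0$ as $t\downarrow t_*$, we have $P_+\le p\le P_-$ on some interval $I=(t_*,t_2]$. There $H_+/P_+=q^++rJ^+$ with $r\ge0$. Lemma \ref{ham}(iii) gives $\hat v_+\T\Sigma\hat v_+\le-\hat v_+\T\mu$ a.e.\ on $I$.

Let $(Y^n,\pi^n)$ solve \eqref{sde} from $(t_*,Y_{t_*})$ with $v_-=\hat v_-$ and $v_+=\hat v_+\ind_{(t_*+1/n,T]}$. Lemma \ref{fb} gives $\sup_n\|\pi^n\|<\infty$. Let $\tilde Y$ solve the same equation with $v_+=0$, and put
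\[
\Omega_n=\{\tilde Y\le0\text{ on }[t_*,t_*+1/n]\}.
\]
These events increase to a set of full measure, because $\tilde Y$ is right-continuous and stays at zero if it starts there. On $\Omega_n$, pathwise uniqueness shows that every $Y^k$ with $k\ge n$ equals $\tilde Y$ up to time $t_*+1/n$, and hence equals $Y^n$ throughout. So $\pi^k$ is a.s.\ eventually constant in $k$. Its limit $\pi$ is in $\ou$ by Fatou's lemma. On $\Omega_n$ the corresponding state equals $Y^n$, so it solves \eqref{sde} with the untruncated $\hat v_\pm$.

\emph{Step 7: optimality.} The feedback minimizes both Hamiltonians and vanishes when $Y_-=0$. Lemma \ref{ito} with $Q=P$, together with $K_-=0$ and \eqref{noK}, yields $\E Y_T^2=p$.
\end{proof}

\subsection{Efficient portfolio and efficient frontier of \eqref{MV}.}

\begin{thm}\label{main}
Let Assumption \ref{ass} and the feasibility condition \eqref{feas} hold, and let $z>x$. Let $p=P_{-,0}$ be given by Theorem \ref{riccati}. Then $p<1$, and the infimum in \eqref{MV} equals
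\[
\frac p{1-p}(z-x)^2 .
\]
The problem is well posed if and only if $p>0$ and \textup{(C1)} and \textup{(C2)} hold. In that case, with $\hat v_\pm$ as in Section \ref{sec:LQ}, an efficient portfolio is
\[
\pi^*_t=\hat v_{+,t}(X_{t-}-d^*)^++\hat v_{-,t}(X_{t-}-d^*)^-,\qquad d^*=\frac{z-xp}{1-p}.
\]
\end{thm}

\begin{proof}
We use the scaling argument of \cite[Lemma 2.1]{CS}. The gains $G=X_T^\pi-x$, $\pi\in\ou$, form a cone. If $\E G\le0$, then $\E(G-1)^2\ge1$. If $\E G>0$, then
\[
r(G):=\min_{\lambda>0}\E(\lambda G-1)^2=\frac{\operatorname{Var}G}{\E G^2}<1,\qquad\frac{\operatorname{Var}G}{(\E G)^2}=\frac{r(G)}{1-r(G)},
\]
and the minimum is at $\lambda=\E G/\E G^2$. Hence $p=\inf\{r(G):\E G>0\}<1$, which gives the value of \eqref{MV}. It also shows that this value is attained exactly when $\varphi(0,-1)$ is. Proposition \ref{LQsol} now gives the criterion.

Let $Y$ be the optimal state in that proposition and $G=Y_T+1$. The best $\lambda$ for $G$ is $1$, so $\E G=\E G^2=1-p$. As $d^*-x=(z-x)/(1-p)$, the wealth $X=d^*+(d^*-x)Y$ starts at $x$, has terminal mean $z$ and is efficient. Its portfolio is $\pi^*$.
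\end{proof}

\begin{remark}\label{compare}
If $\Pi_{a\vee b}((0,T])>0$, then $D=\emptyset$, $p>0$, (C2) is void, and (C1) follows from Lemma \ref{ham}(ii). The setting of \cite{SX} falls under this case, since there $A_t=t$ and $a,b$ are bounded. So does the hypothesis of \cite[Theorem 2.16]{CS} when returns are independent. It implies the structure condition with a finite mean-variance tradeoff, that is, $\Pi_k((0,T])>0$ for the unconstrained rate $k=\sup_{v\in\R^m}\{-q^-(v)\}\ge a\vee b$.
\end{remark}

\section{Proof of Theorem \ref{riccati}.}\label{sec:proof}
Call $Q:[0,T]\to[0,\infty)^2$ a \emph{subsolution} if it is right-continuous and nondecreasing, $Q_T=(1,1)$, and $\mathrm dQ_\pm\ge-H^*_\pm(t,Q_t)\dd A_t$. By Lemma \ref{ito}, $f_Q(Y)$ is then a submartingale for every $\pi\in\ou$. Hence every subsolution satisfies $Q\le P$.

\medskip
\emph{Step 1: $P$ is a subsolution.} Let $H^n_\pm(t,Q)\le0$ be the minimum of $H_\pm(t,\cdot,Q)$ over $\Gamma\cap\{|v|\le n\}$. It vanishes at $Q=0$ and is Lipschitz in $Q\in\R^2$, with constant $C_n(|\mu_t|+\operatorname{tr}\Sigma_t)$. Picard iteration gives a bounded solution of
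\[
P^n_{\pm,t}=1+\int_{(t,T]}H^n_\pm(s,P^n_s)\dd A_s ,
\]
which is right-continuous and nondecreasing. Use the corresponding minimizers in \eqref{sde}, starting from $(t,y)$. Lemma \ref{ito} with $Q=P^n$ gives $\E Y_T^2=f_{P^n_t}(y)$, so $P^n\ge P$. With $Q=P^{n+1}$ and the same portfolio it gives $\E Y_T^2\ge f_{P_t^{n+1}}(y)$. Thus $P^n$ decreases to a limit $P^\infty\ge P$. The limit is nondecreasing and upper semicontinuous, hence right-continuous.

For $j\le n$ and $s<t$,
\[
P^n_{\pm,t}-P^n_{\pm,s}\ge-\int_{(s,t]}H^j_\pm(u,P^n_u)\dd A_u .
\]
Let $n\to\infty$ by dominated convergence, and then $j\to\infty$ by monotone convergence. We find that $P^\infty$ is a subsolution. So $P^\infty=P$, which proves the first assertion of (i).

\medskip
\emph{Step 2: if $\Pi_{k_\pm}((t,T])=0$, then $P_{\pm,t}=0$.} If $k_\pm\Delta A=1$ at some date in $(t,T]$, trade only at that date and use \eqref{atom}. Otherwise $\int_{(t,T]}k_\pm\dd A=\infty$. Let $v^n$ minimize $q^\pm$ over $\Gamma\cap\{|v|\le n\}$. Then
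\[
\ell_n:=\mp\int_{(t,T]}(v^n)\T\mu\dd A\ge-\frac12\int_{(t,T]}q^\pm(v^n)\dd A\to\infty .
\]
Start from $\pm1$ and use the deterministic portfolio $v^n/\ell_n$. The terminal state has mean zero. By Lemma \ref{ham}(iii), its variance is at most $1/\ell_n$. This proves the claim. It completes (i) and shows that $P_+=0$ on $D$.

\medskip
\emph{Step 3: the equation on $D^c$.} From now on $\Pi_a((0,T])>0$. Let $L_t=\Pi_{a\vee b}((t,T])$. By \eqref{prod}, $(L,L)$ is a subsolution, so $P_\pm\ge L$. Fix $t\in D^c$. Then $L_t>0$, the function $a+b$ is integrable on $(t,T]$, and $P^n$ takes values in $[L_t,1]^2$ there.

The function $H_\pm^*(s,\cdot)$ is concave, being an infimum of linear functions. By Lemma \ref{ham}(i) it is bounded on $[L_t/2,2]^2$ by a constant times $a_s+b_s$. It is therefore Lipschitz on $[L_t,1]^2$, with a constant of the same form. So we may pass to the limit in
\[
P^n_{\pm,t}\ge1+\int_{(t,T]}H^*_\pm(s,P^n_s)\dd A_s .
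\]
This gives $K_\pm((t,T])\le0$, which proves \eqref{ode}. Any solution of \eqref{ode} is nondecreasing, so on $[t,T]$ it stays in a compact subset of $(0,\infty)^2$. The same Lipschitz bound and Gronwall's inequality give uniqueness.

\medskip
\emph{Step 4: the formula on $D$.} Let $D\ne\emptyset$. For $Q=(0,Q_-)$ with $Q_-\ge0$ we have $H_+^*=0$ and $H^*_-=-gQ_-$. From $K_-\ge0$ we thus get $P_-\le\theta$ and $\mathrm dP_-\ge gP_-\dd A$ on $D$. Fix $t\in D$ and put $G_s=\Pi_{g\wedge n}((t,s])$. On $D\cap(t,T]$,
\[
\mathrm d(G_sP_{-,s})=G_{s-}\big[\mathrm dP_{-,s}-(g_s\wedge n)P_{-,s}\dd A_s\big]\ge0 .
\]
Hence $P_{-,t}\le\theta G_s$ for $s\in D\cap[t,T]$. Let $n\to\infty$ and let $s$ exhaust $D$. This gives $P_{-,t}\le\theta\,\Pi_g(D\cap(t,T])$.

For the converse, let $Q$ equal $P$ on $D^c$ and the right-hand sides of \eqref{onD} on $D$. We check that $Q$ is a subsolution. The inequality for $Q_+=P_+$ is unchanged. The inequality for $Q_-$ holds on $D$ by \eqref{prod} with $k=g\ind_D$, and on $(t_*,T]$ by Step 3. If $t_*\in D$, then $Q_{-,t_*}=\theta=\lim_{t\downarrow t_*}P_{-,t}$, so $Q$ is right-continuous at $t_*$. If $t_*\notin D$, then
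\[
\Delta Q_{-,t_*}\ge P_{-,t_*}-\theta=-H^*_-(t_*,P_{t_*})\Delta A_{t_*}.
\]
So $Q$ is a subsolution and $Q\le P$. This proves (ii).

If $p>0$, then $\Pi_g(D\cap(0,T])>0$. So \eqref{prod} holds with equality for $k=g\ind_D$, and the inequalities just checked for $Q_-$ are equalities. Together with Step 3 this gives $K_-=0$. Finally, $K_+$ vanishes on $D$ and on $(t,T]$ for every $t\in D^c$. This proves (iii). \qed

\section{Explicit criteria and examples.}\label{sec:ex}
In this section $A_t=t$, except in Remark \ref{larger}. By Theorem \ref{main}, the square of the maximal Sharpe ratio of terminal wealth is $S^2=1/p-1$.

\subsection{Two sharp integral tests.}
Put
\[
\alpha_t=\int_0^ta_s\dd s,\qquad\beta_t=\int_t^Tb_s\dd s\in[0,\infty],\qquad I_j=\int_0^Ta_te^{j\beta_t}\dd t .
\]

\begin{thm}\label{sharp}
Let $A_t=t$ and $0<\alpha_T<\infty$.
\begin{enumerate}
\item[\textup{(i)}] If $I_1<\infty$, then $p>0$. More precisely, it always holds that
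\begin{equation}\label{bounds}
\int_0^Ta_t\,e^{\int_t^T(a_s\wedge b_s)\dd s}\dd t\le S^2\le\int_0^Ta_t\,e^{\int_t^T(a_s\vee b_s)\dd s}\dd t .
\end{equation}
\item[\textup{(ii)}] If $I_2<\infty$, then \eqref{MV} is well posed.
\item[\textup{(iii)}] Let $a:[0,T]\to[0,\infty)$ and $b:[0,T]\to[0,\infty]$ be any Borel functions with $0<\alpha_T<\infty$, and let $\gamma\in(0,1)$. There is a jump-diffusion market with $\Gamma=\R^2_+$ and rates $a,b$ in which
\begin{equation}\label{exact}
\frac1p=e^{(1-\gamma)\alpha_T}+\gamma\int_0^Ta_t\,e^{(1-\gamma)\alpha_t+\beta_t}\dd t .
\end{equation}
In this market $p>0$ if and only if $I_1<\infty$, and \eqref{MV} is well posed if and only if $I_2<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The upper bound in \eqref{bounds} lies between $I_1$ and $e^{\alpha_T}I_1$, so we may assume $I_1<\infty$. Then $a=0$ a.e.\ on $D=\{\beta=\infty\}$. When $a_t=0$, we have $v\T\mu_t\le0$ on $\Gamma$ and hence $g_t=0$. So \eqref{onD} gives $p=\inf_{D^c}P_-$. On $D^c$, Lemma \ref{ham}(i) and Theorem \ref{riccati}(ii) give
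\[
-\Big(\frac1{P_{-,t}}\Big)'\le\frac{a_t}{P_{+,t}\wedge P_{-,t}}\le a_t\,e^{\int_t^T(a\vee b)\dd s}.
\]
Integrating proves the upper bound.

For the lower bound we may assume $p>0$. Then $P_-$ is absolutely continuous, by Theorem \ref{riccati}(iii). Let $\overline P=P_+\vee P_-$. On $D^c$, Lemma \ref{ham}(i) gives $P_\pm'\ge k_\pm P_\pm^2/\overline P$. On $D$ we have $\overline P=P_-$ and $P_-'=gP_-\ge aP_-$. So the nondecreasing function $\overline P$ satisfies $\overline P'\ge(a\wedge b)\overline P$ a.e., whence $\overline P_t\le e^{-\int_t^T(a\wedge b)\dd s}$. Now integrate $-(1/P_-)'\ge a/\overline P$.

(ii) Since $I_1\le I_2$, we have $p>0$ and $g=a=0$ a.e.\ on $D$. So (C2) holds, and we may take $\hat v_-=0$ on $D$. On $D^c$, Lemma \ref{ham}(ii) gives $\hat v_-\T\Sigma\hat v_-\le4e^{2\alpha_T}ae^{2\beta}$. So (C1) holds.

(iii) Put $\varepsilon=(1-\sqrt\gamma)\sqrt a$ and $\sigma=1/(1+\sqrt b)$. Let $\tilde N$ be a compensated Poisson process with intensity $\varepsilon_t^2$, and let $W$ be an independent Brownian motion. Define
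\[
\mathrm dR^1_t=\varepsilon_t\sqrt{a_t}\dd t+\mathrm d\tilde N_t,\qquad\mathrm dR^2_t=-(1-\sigma_t)\dd t+\sigma_t\dd W_t .
\]
The rates of this market are $a$ and $b$. Since $J^+=0$ on $\R_+^2$, we have $P_+=e^{-\beta}$. The second asset can only increase $H_-$. With $v_2=0$ and $s=\varepsilon v_1$,
\[
H_-=P_-(s^2-2s\sqrt a)+(P_+-P_-)[(s-\varepsilon)^+]^2 .
\]
On $D^c$ this is strictly convex in $s$, and
\[
\hat s=\sqrt a\,\big(1-\sqrt\gamma+\sqrt\gamma\,P_-e^{\beta}\big),\qquad-H_-^*=(1-\gamma)aP_-+\gamma aP_-^2e^{\beta}
\]
are its minimizer and the negative of its minimum. So $1/P_-$ solves the linear equation
\[
-(1/P_-)'=(1-\gamma)a/P_-+\gamma ae^\beta\quad\text{on }D^c .
\]
If $a=0$ a.e.\ on $D$, this gives \eqref{exact}. Otherwise both sides of \eqref{exact} are infinite. Indeed $g=\infty$ wherever $a>0$, because $J^--q^-=2s(\sqrt a-\varepsilon)+\varepsilon^2$ for $s\ge\varepsilon$.

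Thus $p>0$ exactly when $I_1<\infty$. In that case $a=0$ a.e.\ on $D$, and on $D^c$ every minimizer has $v\T\Sigma v=\hat s^2\ge\gamma p^2ae^{2\beta}$. So (C1) forces $I_2<\infty$. The converse is (ii).
\end{proof}

Suppose that $I_1<\infty$ and that $a-b$ does not change sign. Letting $\gamma\to0$ and $\gamma\to1$ in \eqref{exact} shows that neither bound in \eqref{bounds} can be improved. For constant $a,b\in(0,\infty)$, the bounds say that
\[
S^2\quad\text{lies between}\quad e^{aT}-1\quad\text{and}\quad\frac ab\,(e^{bT}-1).
\]
The first number is the value without jumps. The markets in (iii) then satisfy the hypotheses of \cite{SX}, so these sharp bounds also show how much the coupling can matter in that model.

\subsection{L\'evy returns.}
Let the characteristics be constant, with $a>0$. If $a=\infty$, then $p=0$. If $a$ and $b$ are finite, the problem is well posed by Remark \ref{compare}.

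It remains to consider $a<\infty=b$. Here $D=[0,T)$, and \eqref{onD} gives $p=e^{-gT}$. There are $v_n\in\Gamma$ with $v_n\T\mu=-1$ and $v_n\T\Sigma v_n\to0$. Assumption \ref{ass}(b) then provides $v\in\Gamma$ with $v\T\mu=-1$ and $\Sigma v=0$. So $h=\infty$, $u_*=T$, and (C2) is void. The problem is therefore well posed if and only if the supremum defining $g$ is attained.

\subsection{Equal minimal variance, different solvability.}\label{sec:reverse}
Let $T=2$, $m=1$ and $\Gamma=\R_+$. With $\tilde N$ of intensity one, let
\[
\mathrm dR_t=3\dd t+\mathrm dW_t+\mathrm d\tilde N_t\ \text{ on }(0,1],\qquad\mathrm dR_t=-\lambda_t\dd t+\mathrm dW_t\ \text{ on }(1,2],
\]
where $\lambda\ge0$ is integrable. Removing the drift $3$ by Girsanov's theorem gives an equivalent measure with square-integrable density, under which every admissible wealth is a supermartingale. So there is no arbitrage.

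On $(0,1]$ we have $a=9/2$ and $b=h=0$, while
\[
g=\max_{v\ge0}\big\{6v-2v^2+[(v-1)^+]^2\big\}=5,
\]
attained at $v=2$. On $(1,2)$ we have $a=g=0$ and $b=h=\lambda^2$.
\begin{itemize}
\item If $\lambda_t=(2-t)^{-1/2}$, then $D=[0,2)$, $u_*=2$ and $p=e^{-5}$. Both (C1) and (C2) hold, so an efficient portfolio exists.
\item If $\lambda_t=(t-1)^{-1/2}$, then $D=D_1=[0,1]$ and again $p=e^{-5}$. Now (C1) holds but (C2) fails, so there is no efficient portfolio for any $z>x$.
\end{itemize}
In the market of Theorem \ref{sharp}(iii) with $I_1<\infty=I_2$, on the other hand, $p>0$ and (C2) holds but (C1) fails. One such choice is $a\equiv1$, $b_t=1/(2t)$. So neither condition can be dropped from Theorem \ref{main}.

\begin{remark}\label{larger}
Our criterion is stated for the class $\ou$. The larger class of \cite[Definition 2.3]{CS} also admits portfolios whose wealth is a limit of wealths from $\ou$, in $L^2$ at time $T$ and in probability at stopping times. The inequality
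\begin{equation}\label{sub}
f_{P_t}(Y_t)\le\E[Y_T^2\mid\mathcal F_t]
\end{equation}
survives such limits. So the minimal variance is the same in that class, and our conditions remain sufficient. We do not claim that they remain necessary.

Non-attainment does occur in that class too. In the second market above, replace the trading on $(0,1]$ by a single jump $\Delta R_1$ that takes the values $-\frac12,\frac12,2$ with probabilities $\frac14,\frac12,\frac14$. Then $P_1=(0,1)$ and
\[
p=\min_{v\ge0}\E\big[((1-v\Delta R_1)^+)^2\big]=\tfrac23,
\]
with unique minimizer $v=\frac23$. An optimal portfolio from $Y_0=-1$ would have $\pi_1=\frac23$ and equality in \eqref{sub} at $t=1$. On $\{\Delta R_1=2\}$ this means $Y_1=\frac13$ and $Y_T=0$. Since $P_{\pm,t}>0$ for $t>1$, \eqref{sub} would give $Y_t=0$ on this event for all $t>1$. That contradicts right-continuity.
\end{remark}

\begin{thebibliography}{99}
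\bibitem{CC} A. \v Cern\'y and C. Czichowsky, The law of one price in quadratic hedging and mean-variance portfolio selection, arXiv:2210.15613.
\bibitem{CRS} A. \v Cern\'y, J. Ruf and M. Schweizer, Dynamically optimal portfolios for monotone mean-variance preferences, arXiv:2503.08272, version of March 2026.
\bibitem{CGLL} X. Cui, J. Gao, X. Li and D. Li, Optimal multi-period mean-variance policy under no-shorting constraint, \emph{European J. Oper. Res.} 234 (2014), 459--468.
\bibitem{CLL} X. Cui, D. Li and X. Li, Mean-variance policy for discrete-time cone constrained markets: time consistency in efficiency and minimum-variance signed supermartingale measure, arXiv:1403.0718.
\bibitem{CLWZ} X. Cui, D. Li, S. Wang and S. Zhu, Better than dynamic mean-variance: time inconsistency and free cash flow stream, \emph{Math. Finance} 22 (2012), 346--378.
\bibitem{CS} C. Czichowsky and M. Schweizer, Cone-constrained continuous-time Markowitz problems, \emph{Ann. Appl. Probab.} 23 (2013), 764--810. Numbering as in arXiv:1206.0243.
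\bibitem{HSX} Y. Hu, X. Shi and Z. Q. Xu, Comparison theorems for multi-dimensional BSDEs with jumps and applications to constrained stochastic linear-quadratic control, arXiv:2311.06512.
\bibitem{HZ} Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random coefficients, and application to portfolio selection, \emph{SIAM J. Control Optim.} 44 (2005), 444--466.
\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.
\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{LN} D. Li and W. L. Ng, Optimal dynamic portfolio selection: multiperiod mean-variance formulation, \emph{Math. Finance} 10 (2000), 387--406.
\bibitem{LZL} X. Li, X. Y. Zhou and A. E. B. Lim, Dynamic mean-variance portfolio selection with no-shorting constraints, \emph{SIAM J. Control Optim.} 40 (2002), 1540--1555.
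\bibitem{Ma} H. Markowitz, Portfolio selection, \emph{J. Finance} 7 (1952), 77--91.
\bibitem{Pr} P. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2005.
\bibitem{SX} X. Shi and Z. Q. Xu, Mean-variance portfolio selection in jump-diffusion model under no-shorting constraint: A viscosity solution approach, arXiv:2406.03709.
\bibitem{SX2} X. Shi and Z. Q. Xu, Optimal mean-variance portfolio selection under regime-switching-induced stock price shocks, arXiv:2507.19824.
\bibitem{ZL} X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework, \emph{Appl. Math. Optim.} 42 (2000), 19--33.
\end{thebibliography}

\end{document}
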